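# Short Proofs for Primal-Dual Learning Augmented Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bamas, Maggiori and Svensson showed how to guide online primal-dual algorithms with a predicted solution. We give short, self-contained proofs of their guarantees for the same algorithms. Their main theorem, on weighted set cover, follows from one potential argument that gives both consistency and robustness. The argument also improves the consistency bound from $O\big(\frac1{1-\lambda}\big)$ to $O\big(\log\frac2{1-\lambda}\big)$. Their theorems on ski rental, the Bahncard problem and TCP acknowledgement all follow from one observation: a borrower who pays larger instalments pays less interest.

## 1 Introduction

An online algorithm commits to its decisions before it has seen the whole input. In the learning augmented model [9, 10] it also receives a prediction of unknown quality. It should do almost as well as the prediction, and it should remain competitive when the prediction is bad. Bamas, Maggiori and Svensson [3] gave a general recipe for achieving this in covering problems. In this paper we keep their algorithms and simplify the analysis.

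**The Primal-Dual method with predictions.** The Primal-Dual Learning Augmented (PDLA) algorithms of [3] start from classical online algorithms [1, 5, 6] and speed up the variables that the prediction favours. Each is analysed twice in [3]. A nearly feasible dual solution compares it with the optimum, and a separate charging argument compares it with the prediction. For set cover this takes three lemmas. For the Bahncard and TCP problems, dual feasibility is harder because fast and slow updates interleave. The analysis there uses a lemma on reordering updates and six analytic inequalities, two of which are checked by plots.

**Earlier simplifications.** Combining the prediction with a classical online algorithm, used as a black box, gives even better guarantees for set cover. See Levin's algorithm in [7, Appendix B] and Anand, Ge, Kumar and Panigrahi [2]. These arguments concern different algorithms, and they rely on the classical $O(\log d)$ bound, whose proof must be supplied separately.

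The work closest to our Section 2 is [2]. It analyses a continuous covering algorithm with a shifted logarithmic potential, in the line of [4], and remarks that the potential method can reprove the results of [3]. Our potential, and the way we bound its increase, are discrete relatives of theirs.

The work closest to our Section 3 is that of Lu, Ren and Liu [8], which builds on Wang and Wong [11]. For a water-filling algorithm for bipartite vertex cover, they obtain both guarantees by charging to an arbitrary feasible solution. Lemma 4 plays the role of their integral estimate.

**Preliminary notions.** An algorithm receives a prediction $\mathcal A$, an online instance $\mathcal I$ and a parameter $\lambda$, where small $\lambda$ expresses trust in $\mathcal A$. We write $c_{\rm PDLA}$ for the cost of its fractional solution, $S(\mathcal A,\mathcal I)$ for the cost of following $\mathcal A$, and $\mathrm{OPT}(\mathcal I)$ for the offline optimum. The algorithm is *$C$-consistent* if $c_{\rm PDLA}\le C\cdot S(\mathcal A,\mathcal I)$ always holds, and *$C$-robust* if $c_{\rm PDLA}\le C\cdot\mathrm{OPT}(\mathcal I)$ always holds.

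**Our contributions.** Section 2 proves the main theorem of [3] (Theorem 1 there), with explicit constants and better consistency. Consistency and robustness turn out to be one statement, applied with two values of the shift in the potential. The proof builds no dual solution and does not split the cost between predicted and unpredicted sets. It uses no earlier result.

Sections 3 and 4, which are independent of Section 2, prove the other three theorems of [3] (Theorems 2, 4 and 5 there). The three algorithms are instances of a single one, whose analysis needs one short lemma and one elementary inequality. We do not revisit the rounding schemes or the ski rental lower bound of [3].

## 2 One potential for both guarantees

**The weighted set cover problem.** We are given a family $\mathcal F$ of sets with weights $w_S\ge1$, the normalization used in [3, Appendix A]. Let $\mathcal F(e)$ be the family of sets containing the element $e$, and let $d=\max_e|\mathcal F(e)|$. Elements arrive online. When $e$ arrives, the algorithm must raise its variables until $\sum_{S\in\mathcal F(e)}x_S\ge1$. Its cost is $\sum_S w_Sx_S$.

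The prediction is a subfamily $\mathcal A\subseteq\mathcal F$, and it is *feasible* if it covers every arriving element. We let $S(\mathcal A,\mathcal I)$ be the weight of the sets of $\mathcal A$ that contain an arriving element. Counting all of $\mathcal A$ instead would only weaken the theorem.

**PDLA for weighted set cover.** For $S\in\mathcal F(e)$ put
$$
a_S(e)=\frac{\lambda}{|\mathcal F(e)|}+\frac{(1-\lambda)\,\mathbf 1\{S\in\mathcal A\}}{|\mathcal F(e)\cap\mathcal A|},
\qquad\text{so that}\qquad \sum_{S\in\mathcal F(e)}a_S(e)=1 .
$$
The following is Algorithm 2 of [3]. We omit its dual variables, which never influence $x$.

> **Algorithm 1.** Start with $x=0$. When $e$ arrives, repeat the following *iteration* while $\sum_{S\in\mathcal F(e)}x_S<1$:
> $$x_S\leftarrow x_S+\frac{x_S+a_S(e)}{w_S}\qquad\text{for all }S\in\mathcal F(e).$$

**Proof intuition.** Each iteration spreads one unit of additive increase over $\mathcal F(e)$. Every cover receives a share of at least $\lambda/d$, and the predicted cover receives at least $1-\lambda$. If a cover always receives a share $\delta$, then multiplicative growth fills it after about $\log(1/\delta)$ iterations per unit of its weight.

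**Theorem 1.** *Let $\lambda\in[0,1]$ and let $\mathcal A$ be feasible. Then Algorithm 1 satisfies*
$$
c_{\rm PDLA}\le\min\left\{2\log_2\!\Big(1+\frac3{1-\lambda}\Big)\cdot S(\mathcal A,\mathcal I),\ \ 2\log_2\!\Big(1+\frac{3d}\lambda\Big)\cdot\mathrm{OPT}(\mathcal I)\right\}.
$$
*A term with a zero denominator is omitted, and $\mathrm{OPT}$ may be taken to be the fractional optimum.*

Since $1+3u\le4^u$ for $u\ge1$, the first factor is at most $4/(1-\lambda)$. The second is $O(\log(d/\lambda))$. So Theorem 1 contains [3, Theorem 1]. Both bounds are cases of the next lemma.

**Lemma 2.** *Let $\delta>0$ and $\theta_S(e)=\min\{1,a_S(e)/\delta\}$. Suppose $x^*\ge0$ satisfies $\sum_{S\in\mathcal F(e)}\theta_S(e)\,x^*_S\ge1$ for every arriving $e$. Then*
$$c_{\rm PDLA}\le2\log_2(1+3/\delta)\sum_Sw_Sx^*_S .$$

*Proof.* An iteration costs $\sum_{S\in\mathcal F(e)}(x_S+a_S(e))<2$, so it suffices to count iterations. Let
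$$
\Phi=\sum_S w_Sx^*_S\log_2\frac{x_S+\delta}{\delta}.
$$
A variable is raised only when it is below $1$, and then by less than $2$. Hence $\Phi$, which starts at $0$, never exceeds $\log_2(1+3/\delta)\sum_Sw_Sx_S^*$.

Consider an iteration for $e$ and a set $S\in\mathcal F(e)$, and write $\theta_S=\theta_S(e)$. We have $x_S+a_S(e)\ge\theta_S\,(x_S+\delta)$. So the iteration multiplies $x_S+\delta$ by at least
$$1+\theta_S/w_S\ \ge\ 2^{\theta_S/w_S},$$
where we used $1+s\ge 2^s$ on $[0,1]$. Thus every iteration raises $\Phi$ by at least $\sum_{S\in\mathcal F(e)}\theta_Sx^*_S\ge1$. ∎

*Proof of Theorem 1.* For robustness, let $x^*$ be an optimal fractional cover and take $\delta=\lambda/d$. Then every $\theta_S(e)$ equals $1$, so Lemma 2 applies.

For consistency, let $x^*$ be the indicator vector of the sets counted in $S(\mathcal A,\mathcal I)$ and take $\delta=1-\lambda$. Each $S\in\mathcal F(e)\cap\mathcal A$ has $\theta_S(e)\ge1/|\mathcal F(e)\cap\mathcal A|$, so Lemma 2 applies again. ∎

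This completes the proof of the main theorem. Appendix A treats infeasible predictions and shows that the new consistency bound has the right order for this algorithm.

## 3 The ski rental problem and its generalizations

Ski rental, the Bahncard problem and TCP acknowledgement all reduce to the following problem.

**Ski rental with intervals.** Request $j$ is an interval $W_j$ of integer time slots with right endpoint $t_j$, where $t_1\le t_2\le\cdots$. Buying a slot costs $1$ and serves every request that contains it. Renting serves one request and costs $\varepsilon>0$. Writing $x(W)=\sum_{t\in W}x_t$, the fractional problem is
$$
\text{minimize }\sum_tx_t+\varepsilon\sum_jf_j\qquad\text{subject to}\qquad f_j+x(W_j)\ge1\ \ \forall j,\qquad x,f\ge0 .
$$
The prediction $\mathcal A$ is a set of slots. Following it means buying these slots and renting for every request that misses $\mathcal A$.

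**PDLA for intervals.** Define
$$
e(z)=(1+\varepsilon)^{z/\varepsilon},\qquad r(z)=\frac1{1-e(-z)}\quad(z>0),\qquad R=r(\lambda).
$$

> **Algorithm 2.** Start with $x=0$, $f=0$, $p=0$. If $x(W_j)<1$ when request $j$ arrives, make the following *update*:
>
> 1. Set $p_j\leftarrow\varepsilon\, r(\lambda)$ if $W_j$ meets $\mathcal A$, and $p_j\leftarrow\varepsilon\, r(1/\lambda)$ otherwise.
> 2. Set $f_j\leftarrow1-x(W_j)$.
> 3. Set $x_{t_j}\leftarrow x_{t_j}+p_j-\varepsilon f_j$.

Request $j$ costs exactly $p_j$. When $p_j=\varepsilon r(z)$, the increment in step 3 equals
$$
\varepsilon\Big(x(W_j)+\frac1{e(z)-1}\Big)>0, \tag{1}
$$
which is the form used in [3]. In particular $x$ only grows and the solution is feasible. The only relation we need between the two prices is
$$
r(1/\lambda)\le\lambda R\qquad\text{for }\lambda\in(0,1], \tag{2}
$$
proved in Lemma 8. It shows that every update costs between $\varepsilon r(1/\lambda)$ and $\varepsilon R$.

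**Proof intuition.** Fix a slot $k$ and view $1-\sum_{t\ge k}x_t$ as a debt. Each update whose interval contains $k$ adds interest at rate at most $\varepsilon$ and repays $p_j$. Instalments of size $\varepsilon r(z)$ clear a unit debt in $z/\varepsilon$ steps, for a total of $z\,r(z)$. Larger instalments can only save interest, in whatever order they come.

**Theorem 3.** *For all $\varepsilon>0$ and $\lambda\in(0,1]$, Algorithm 2 satisfies*
$$
c_{\rm PDLA}\le\min\big\{(\lambda+\varepsilon)R\cdot S(\mathcal A,\mathcal I),\ (1+\varepsilon)R\cdot\mathrm{OPT}(\mathcal I)\big\},
$$
*where $\mathrm{OPT}$ is the fractional optimum.*

Call an update a *$k$-update* if its interval contains the slot $k$.

**Lemma 4.** *Let $z>0$. Suppose that there are more than $m$ $k$-updates and that each costs at least $\varepsilon r(z)$. Then $\varepsilon m<z$, and the total cost $P$ of the first $m$ of them is less than $z\,r(z)$.*

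*Proof.* Write $r=r(z)$ and $D=1-\sum_{t\ge k}x_t$. When a $k$-update $j$ begins, all slots after $t_j$ are still at zero, so $0<f_j\le D$. The update changes $D$ to $D-p_j+\varepsilon f_j\le(1+\varepsilon)D-p_j$. In terms of $u=r-D$, this reads
$$
u_{\rm new}\ge(1+\varepsilon)\,u+(p_j-\varepsilon r).
$$
Initially $u=r-1=r\,e(-z)$, and no update decreases $u$. The overpayments $p_j-\varepsilon r$ are nonnegative, so after $m$ $k$-updates
$$
u\ge r\,e(\varepsilon m-z)+(P-\varepsilon rm).
$$
Another $k$-update follows, so at this point $D>0$, that is, $u<r$. Hence
$$
0\le P-\varepsilon rm<r\big(1-e(\varepsilon m-z)\big).
$$
This forces $\varepsilon m<z$. For $s\ge0$ we have $e(-s)\ge e^{-s}\ge1-s$, so the right-hand side is at most $r(z-\varepsilon m)$. Therefore $P<zr$. ∎

*Proof of Theorem 3.* Let $P_k$ be the total cost of all $k$-updates. The last one costs at most $\varepsilon R$, so Lemma 4 gives $P_k\le z\,r(z)+\varepsilon R$ whenever each of them costs at least $\varepsilon r(z)$. For any feasible $(x^*,f^*)$,
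$$
c_{\rm PDLA}=\sum_jp_j\le\sum_jp_j\big(f^*_j+x^*(W_j)\big)=\sum_jf_j^*\,p_j+\sum_kx^*_k\,P_k. \tag{3}
$$

For robustness, let $(x^*,f^*)$ be optimal. Always $p_j\le\varepsilon R$. Taking $z=1/\lambda$ and using (2) gives $P_k\le(1+\varepsilon)R$ for every $k$.

For consistency, let $(x^*,f^*)$ be the predicted solution. If $f^*_j=1$, then $W_j$ misses $\mathcal A$, so $p_j\le\varepsilon\lambda R$ by (2). If $x^*_k=1$, then every $k$-update costs $\varepsilon r(\lambda)$, so taking $z=\lambda$ gives $P_k\le(\lambda+\varepsilon)R$.

Substituting these bounds in (3) proves both claims. ∎

Inequality (3) is weak duality, with the algorithm's own payments as the dual vector.

**PDLA for ski rental.** A skier needs skis for an unknown number $N$ of days, and can rent them for $1$ per day or buy them for $B$. Thus $\mathrm{OPT}=\min\{N,B\}$. Comparing a predicted number of days with $B$ gives the advice "buy", with $S(\mathcal A,\mathcal I)=B$, or "rent", with $S(\mathcal A,\mathcal I)=N$. A tie is resolved in the same way in the algorithm and in $S$.

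Measure costs in units of $B$. Take $\varepsilon=1/B$ and $W_j=\{0\}$ for every day $j$. Let $\mathcal A=\{0\}$ and $z=\lambda$ for "buy", and let $\mathcal A=\emptyset$ and $z=1/\lambda$ for "rent". By (1), Algorithm 2 is then the ski rental algorithm of [3]. As in [3], we assume that $zB$ is an integer. Without this assumption, Theorem 3 still applies.

**Theorem 5** ([3, Theorem 2]). *For $\lambda\in(0,1]$,*
$$
c_{\rm PDLA}\le\min\left\{\frac{\lambda}{1-e(-\lambda)}\,S(\mathcal A,\mathcal I),\ \frac1{1-e(-\lambda)}\,\mathrm{OPT}(\mathcal I)\right\}.
$$

*Proof.* If there are $n\ge1$ updates, Lemma 4 gives $n-1<zB$, so $n\le\min\{N,zB\}$. In the original units each update costs $r(z)$. The total is at most $R\min\{N,\lambda B\}$ for "buy". By (2), it is at most $R\min\{\lambda N,B\}$ for "rent". ∎

**PDLA for the Bahncard problem.** A traveller makes $m$ trips at times $t_1\le\dots\le t_m$. A card bought at time $t$ costs $B$ and lowers the price of a trip from $1$ to $\beta$ during $[t,t+T]$. The prediction is a set of purchase times. If $\beta=1$, the algorithm of [3] buys nothing and is optimal, so assume $\beta<1$.

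Take $W_j=[t_j-T,t_j]$ and $\varepsilon=(1-\beta)/B$. If a fraction $f_j$ of trip $j$ is paid at full price, the total cost is
$$
\beta m+B\Big(\sum_tx_t+\varepsilon\sum_jf_j\Big). \tag{4}
$$
By (1), Algorithm 2 is the Bahncard algorithm of [3]. Here and in Section 4, the limits concern the coefficients, which do not depend on the requests or the prediction.

**Theorem 6** ([3, Theorem 4]). *For $\lambda\in(0,1]$ and $B/(1-\beta)\to\infty$,*
$$
c_{\rm PDLA}\le\frac{e^\lambda-\beta}{e^\lambda-1}\cdot\min\left\{\frac{\lambda}{1-\beta+\lambda\beta}\,S(\mathcal A,\mathcal I),\ \mathrm{OPT}(\mathcal I)\right\}.
$$

*Proof.* Assume $m\ge1$. Compare with the prediction and put $\mu=\lambda+\varepsilon$, or compare with the optimum and put $\mu=1+\varepsilon$. By (4), write the algorithm's cost as $\beta m+P$ and the benchmark's cost as $\beta m+K$.

Theorem 3 gives $P\le\mu RK$, and $p_j\le\varepsilon R$ gives $P\le(1-\beta)Rm$. Hence
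$$
\frac{\beta m+P}{\beta m+K}\le\frac{\beta m+P}{\beta m+P/(\mu R)}\le\frac{\beta+(1-\beta)R}{\beta+(1-\beta)/\mu}.
$$
The second step holds because $\mu R\ge r(1/\lambda)>1$ by (2), which makes the middle expression nondecreasing in $P$. As $\varepsilon\to0$, the last numerator tends to $(e^\lambda-\beta)/(e^\lambda-1)$, and $\mu$ tends to $\lambda$ or to $1$. ∎

## 4 Dynamic TCP acknowledgement

Packet $i$ arrives at time $t(i)$ and costs $1/d$ for each time step that it waits, where $d$ now denotes the time granularity. An acknowledgement costs $1$ and ends the wait of all packets that have arrived. The prediction $\mathcal A$ is a set of acknowledgement times.

**PDLA for TCP acknowledgement.** Take $\varepsilon=1/d$. At each time $t$, issue the request $[t(i),t]$ for every packet $i$ that has arrived. This interval contains no acknowledgement exactly when packet $i$ pays for waiting at time $t$. So the interval problem has the same objective, for the predicted solution as for any other. There may be infinitely many requests, which is harmless because all terms in (3) are nonnegative.

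The interval $[t(i),t]$ meets $\mathcal A$ exactly when the prediction has acknowledged packet $i$ by time $t$. This is the condition for a fast update in [3]. By (1), Algorithm 2 is therefore the TCP algorithm of [3].

**Theorem 7** ([3, Theorem 5]). *For $\lambda\in(0,1]$ and $d\to\infty$,*
$$
c_{\rm PDLA}\le\min\left\{\frac\lambda{1-e^{-\lambda}}\,S(\mathcal A,\mathcal I),\ \frac1{1-e^{-\lambda}}\,\mathrm{OPT}(\mathcal I)\right\}.
$$

*Proof.* Apply Theorem 3. As $\varepsilon\to0$ we have $R\to1/(1-e^{-\lambda})$. ∎

## 5 Future directions

The PDLA algorithms of [7] for covering linear and semidefinite programs are also proved to be $O\big(\frac1{1-\lambda}\big)$-consistent. It would be interesting to know whether a single potential gives both of their guarantees, with a logarithmic dependence on $\frac1{1-\lambda}$. In another direction, Lemma 4 allows arbitrarily many different instalment sizes. It may therefore help with predictions whose confidence varies from one request to the next.

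## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. STOC 2003.

[2] K. Anand, R. Ge, A. Kumar and D. Panigrahi. Online algorithms with multiple predictions. ICML 2022. arXiv:2205.03921.

[3] É. Bamas, A. Maggiori and O. Svensson. The primal-dual method for learning augmented algorithms. NeurIPS 2020. arXiv:2010.11632.

[4] N. Buchbinder, A. Gupta, M. Molinaro and J. Naor. $k$-servers with a smile: online algorithms via projections. SODA 2019.

[5] N. Buchbinder, K. Jain and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA 2007.

[6] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, 2009.

[7] E. Grigorescu, Y.-S. Lin, S. Silwal, M. Song and S. Zhou. Learning-augmented algorithms for online linear and semidefinite programming. arXiv:2209.10614, 2022.

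[8] T. Lu, R. Ren and S. Liu. Learning-augmented algorithms for online vertex cover. arXiv:2606.22831, 2026.

[9] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.

[10] M. Purohit, Z. Svitkina and R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018. Revised version: arXiv:2407.17712.

[11] Y. Wang and S. C. Wong. Two-sided online bipartite matching and vertex cover: beating the greedy algorithm. ICALP 2015.

## A Additional proofs for set cover

**Infeasible predictions.** For an element that $\mathcal A$ does not cover, the algorithm of [3, Appendix A] uses $a_S(e)=1/|\mathcal F(e)|$. Robustness is unchanged, since $a_S(e)\ge\lambda/d$ still holds.

For consistency, note that $\Phi$ never decreases. So if the hypothesis of Lemma 2 holds only for some of the elements, its proof bounds the cost of their iterations. Apply this to the covered elements as before. Apply it to the others with $\delta=1/d$ and with $x^*$ an optimal cover of them, of cost $C_{nc}$. This gives
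$$
c_{\rm PDLA}\le2\log_2\!\Big(1+\frac3{1-\lambda}\Big)S(\mathcal A,\mathcal I)+2\log_2(1+3d)\,C_{nc},
$$
which contains the general consistency bound of [3, Appendix A].

**The logarithm is needed for Algorithm 1.** Fix $\lambda<1$, let all weights be $1$, and let $\mathcal A=\{S_0\}$. Present elements until $x_{S_0}\ge1$, each lying in $S_0$ and in $d-1$ singleton sets of its own. Put $\delta=1-\lambda+\lambda/d$. Every iteration doubles $x_{S_0}+\delta$ and costs at least $1$. Hence $c_{\rm PDLA}\ge\log_2(1+1/\delta)$, while $S(\mathcal A,\mathcal I)=1$. As $d\to\infty$, this matches Theorem 1 up to a constant factor.

## B Technical lemma

The limiting case $\varepsilon\to0$ of the next lemma is checked by a plot in [3] and proved in [8]. A variant appears in [10]. The argument below handles every $\varepsilon$ at once.

**Lemma 8.** *For $\varepsilon>0$ and $\lambda\in(0,1]$, we have $r(1/\lambda)\le\lambda\,r(\lambda)$.*

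*Proof.* Write $e(z)=e^{cz}$ with $c=\ln(1+\varepsilon)/\varepsilon\in(0,1)$, and let $\kappa=\lambda+c(1-\lambda)\le1$. From $e^s\ge1+s$ we get
$$
\lambda e^{-c}=\lambda\, e^{c(1-\lambda)/\lambda}\,e^{-c/\lambda}\ge\kappa\, e^{-c/\lambda}.
$$
By convexity, $e^{-\lambda s}\le1-\lambda+\lambda e^{-s}$. Therefore
$$
\frac1{\lambda\,r(\lambda)}=\int_0^ce^{-\lambda s}\,ds\le\kappa-\lambda e^{-c}\le\kappa\big(1-e^{-c/\lambda}\big)\le\frac1{r(1/\lambda)}.\qquad∎
$$
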